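\documentclass[10pt,conference,compsocconf,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\core}{\operatorname{core}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Ot}{\tilde{O}}

\begin{document}

\title{Parallel Exact Core Maintenance in $\Ot(n^{2/3})$ Amortized Depth for Insertion-Only Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the parallel time, or depth, needed to maintain the exact core numbers of a dynamic graph on $n$ vertices. Computing core numbers is P-hard, and the known depth bounds for maintaining them are at least linear in $n$, even for one inserted edge. We give a deterministic algorithm that processes any sequence of $m$ edge insertions into an initially edgeless graph in $\Ot(n^{2/3})$ amortized depth and $\Ot(n+m)$ amortized work per edge. If the edges arrive in batches of average size $b$, the amortized depth is $\Ot((b\lambda)^{2/3})$ per batch, where $\lambda\le n$ bounds the number of peeling steps of any one shell at any time. The key is a stopping rule that certifies the core numbers before the peeling order has been repaired. A second algorithm handles any single batch of insertions and deletions with near-linear work, in worst-case depth near-linear in the size of the largest new shell. Up to polylogarithmic factors, it removes both the factor for the maximum degree of the batch and the edge term from the bounds of Wang, Yu, Jin, Qian, Xie and Hua.
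\end{abstract}

\section{Introduction}
Finding cohesive parts of a network is a basic task in graph analysis, and the $k$-core is among the simplest notions of cohesion. It is the largest subgraph of minimum degree at least $k$. The core number of a vertex is the index of the last core to which it belongs, and the vertices with a given core number form a \emph{shell}.

For a static graph, all core numbers are found in linear time by peeling off vertices of small degree~\cite{BZ}. When the graph changes, the \emph{core maintenance} problem asks for the new core numbers after each change. Its \emph{incremental} version concerns insertions and its \emph{decremental} version concerns deletions.

Wang et al.~\cite{Wang} began the study of parallel core maintenance. They process a batch $E'$ of inserted edges in parallel time
\begin{equation}\label{eq:old}
O\Big(\Delta_I\cdot\max_{S\subseteq E'}\{m_S+L_Sn_S\}\Big),
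\end{equation}
and have a similar bound for deletions. Here $\Delta_I$ is the largest number of new edges at a vertex. In the graph with $S$ inserted, $n_S$ is the size of the largest shell, $m_S$ is the largest number of edges around a shell, and $L_S$ bounds the number of visits to a vertex. Later algorithms group the edges better or search less~\cite{Jin,Hua,Guo}, and one can also recompute by parallel peeling~\cite{Julienne}. All these bounds can be $\Omega(n)$ for a single edge, and we know of no amortized bound of the form $O(n^{1-\varepsilon})$.

There is a reason for this difficulty. The static problem is P-complete~\cite{AM}, and truly sublinear algorithms for it are tied to a polynomial parallel speedup for circuit evaluation, which is open~\cite{Blin}. But building a hard instance takes many insertions, so amortization might help. A natural attempt is to label each vertex by the time at which it is peeled, since insertions only delay these times. This alone is not enough, because each insertion may send a delay of one unit along a chain of $\Omega(n)$ vertices.

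Our algorithm does not wait for such a delay to finish travelling. It keeps lower bounds on the peeling times and alternates between two operations. One raises all labels in parallel for a few steps. The other peels, exactly, only the vertices whose labels have been rising fast. We prove that if some core has not been fully discovered after $j$ alternations, then at least $j$ labels are rising fast. So the algorithm either sees few such labels and stops, or makes much progress in each parallel step.

Our contributions are as follows. Both algorithms are deterministic and exact, and $\Ot$ hides factors polylogarithmic in $n$.
\begin{itemize}
\item For any sequence of $q$ batches of insertions, with no deletions, that ends in a graph with $m$ edges, we achieve total depth $\Ot(q^{1/3}(m\lambda)^{2/3})$ and total work $\Ot(n+m^2)$ (Theorem~\ref{thm:in}). Here $\lambda$ is the largest number of peeling steps of one shell after any batch, which is at most the size of that shell. Starting from an edgeless graph, the amortized depth per edge is thus $\Ot(\lambda^{2/3})\le\Ot(n^{2/3})$, with no assumption on the edges or their order.
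\item For every single batch of insertions and deletions, we achieve near-linear work and depth $\Ot(s+1)$, where $s$ is at most the size of the largest new shell (Theorem~\ref{thm:de}). This replaces \eqref{eq:old} by $\Ot(n_{E'})$. On insertion-only sequences, one algorithm attains both depth bounds (Corollary~\ref{cor:both}).
\end{itemize}
These are improvements in depth. They use more processors than~\cite{Wang}, which runs one process per core number, and we do not claim a faster sequential algorithm. The paper contains no experiments.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:def} fixes the notation. Section~\ref{sec:basis} proves the structural lemmas. Sections~\ref{sec:in} and~\ref{sec:de} give the two algorithms, and Section~\ref{sec:con} concludes.

\section{Related Work}\label{sec:rel}
For static graphs, the work-efficient parallel algorithms have depth $\Ot(\rho)$, where $\rho\ge\lambda$ is the number of peeling steps summed over all shells~\cite{Julienne,LDGS,Toggle}. This number is $\Theta(n)$ on a path. The distributed algorithm of Montresor et al.~\cite{MPM} repeatedly lowers upper bounds on the core numbers.

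For dynamic graphs, exact sequential algorithms were given in~\cite{Li,Sariyuce,Zhang}. The superior edge sets of~\cite{Wang} were followed by matchings~\cite{Jin}, joint edge sets~\cite{Hua} and a parallel order-based method~\cite{Guo}. Gabert et al.~\cite{Gabert} raise the old values of the affected shells and then lower them. Approximate core numbers can be maintained in polylogarithmic depth~\cite{PLDS,GK}, most recently within a factor $2+\varepsilon$~\cite{DeMan}. For the exact fully dynamic problem, Couto and Fernandes~\cite{CF} rule out $O(m^{1-\varepsilon})$ time per operation under the Strong Exponential Time Hypothesis.

Several of our ingredients are known. The peeling steps inside a shell form the onion decomposition~\cite{Onion}. Charging the cost to labels that only increase goes back to Even and Shiloach~\cite{ES}, and our label update resembles the lifting of progress measures in games~\cite{Jur}. Lifting a whole set at once has been used to speed up sequential algorithms for such games~\cite{DKZ,BDM}. What we add is the choice of the set, the stopping rule (Lemma~\ref{lem:stop}) and the resulting depth bound. Our second algorithm applies scaling~\cite{Gabow} to the approach of~\cite{MPM,Gabert}.

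\section{Problem Definitions}\label{sec:def}
Let $G=(V,E)$ be a simple undirected graph on a fixed set of $n\ge2$ vertices. We write $N(v)$ for the neighbors of $v$, $\deg(v)=|N(v)|$, and $\vol(X)=\sum_{v\in X}(\deg(v)+1)$. Inequalities between functions on $V$ are pointwise.

\begin{definition}[\textbf{Core Number}]
The $k$-core $C_k$ is the largest vertex set in which every vertex has at least $k$ neighbors. It need not be connected. The core number of $v$ is $\core(v)=\max\{k:v\in C_k\}$, and the $k$-shell is $C_k\setminus C_{k+1}$.
\end{definition}

The largest core number is the \emph{degeneracy} $\alpha$. Every vertex set $X$ spans at most $\alpha|X|$ edges.

\begin{definition}[\textbf{Shell Depth}]
Let $P_k^0=C_k$ and $P_k^{i+1}=\{v\in P_k^i:|N(v)\cap P_k^i|>k\}$. Let $\lambda_k$ be the least $i$ with $P_k^i=C_{k+1}$. The shell depth of $G$ is $\lambda(G)=\max_k\lambda_k$.
\end{definition}

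Each step removes a vertex until $C_{k+1}$ is reached, so $\lambda_k$ is at most the size of the $k$-shell. Moreover,
\begin{equation}\label{eq:lam}
\lambda_0\le1,\qquad \lambda_k\le|C_k|\le 2|E|/k\quad(k\ge1).
\end{equation}

\begin{definition}[\textbf{Core Maintenance}]
A graph and its core numbers are given. Nonempty batches of edge insertions or deletions arrive one at a time. After each batch, and before the next is revealed, all core numbers must be stored explicitly.
\end{definition}

We use the CREW PRAM with words of $O(\log n)$ bits. \emph{Work} is the number of operations and \emph{depth} is the parallel time. A \emph{round} is a computation of depth $\log^{O(1)}n$. Sorting $p$ items, computing their prefix sums, and searching, listing, inserting or deleting them in a balanced search tree each take one round and $\Ot(p+1)$ work~\cite{JaJa,PVW}. Adjacency lists and all other sets are kept in such trees.

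\section{Theoretical Basis}\label{sec:basis}
The first two subsections support the incremental algorithm. The third supports the algorithm of Section~\ref{sec:de}.

\subsection{Safe Labelings}
We think of peeling as a process in time, in which a vertex with $k$ remaining neighbors may be removed from time $T_k$ on.

\begin{definition}[\textbf{Clock}]
A clock is a sequence of integers $0=T_0<T_1<T_2<\cdots$. It is \emph{slow} for $G$ if $T_{k+1}-T_k\ge\lambda_k$ for all $k$.
\end{definition}

Fix a clock, which need not be slow. A \emph{labeling} $x$ assigns a nonnegative integer to each vertex. For integers $t\ge0$ put
\begin{align*}
n_x(v,t)&=|\{u\in N(v):x(u)\ge t\}|,\\
F(x)(v)&=\min\{t\ge0:T_{n_x(v,t)}\le t\},\\
\lev_x(v)&=\max\{k:T_k\le x(v)\}.
\end{align*}
Since $n_x(v,t)$ does not increase with $t$,
\begin{equation}\label{eq:F}
F(x)(v)>t\iff T_{n_x(v,t)}>t.
\end{equation}
Hence $F(x)$ cannot decrease when $x$ increases or when edges are inserted.

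\begin{definition}[\textbf{Safe Labeling}]
A labeling $x$ is safe if $x\le F(x)$.
\end{definition}

\begin{definition}[\textbf{Restricted Peeling}]
Let $x$ be a labeling and $R\subseteq V$. Start with all vertices present. At each time $t=0,1,\ldots$, simultaneously remove every $u\notin R$ with $x(u)=t$ and every present $v\in R$ whose number $p$ of present neighbors satisfies $T_p\le t$. The labeling $S_R(x)$ records the removal times.
\end{definition}

If $y=S_R(x)$, the vertices present just before the removals at time $t$ are those with $y\ge t$. Therefore
\begin{equation}\label{eq:S}
y=F(y)\text{ on }R,\qquad y=x\text{ on }V\setminus R.
\end{equation}

\begin{lemma}\label{lem:safe}
$(i)$ The labeling $x(v)=T_{\core(v)}$ is safe.\\
$(ii)$ A safe labeling stays safe when edges are inserted.\\
$(iii)$ If $x$ is safe, then $F(x)$ and $S_R(x)$ are safe and at least $x$, for every $R\subseteq V$.
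\end{lemma}
\begin{IEEEproof}
For $(i)$, let $k=\core(v)$ and $t<T_k$. The neighbors of $v$ in $C_k$ give $n_x(v,t)\ge k$, so $F(x)(v)>t$ by \eqref{eq:F}. Part $(ii)$ and the claim about $F(x)$ follow from monotonicity.

Let $y=S_R(x)$. We show by induction on $t$ that $x(v)\ge t$ implies $y(v)\ge t$. This is clear for $t=0$ and for $v\notin R$. Let $v\in R$ and $x(v)\ge t+1$. Safety and \eqref{eq:F} give $T_{n_x(v,t)}>t$, and $n_y(v,t)\ge n_x(v,t)$ by induction. So $y(v)=F(y)(v)>t$. Thus $y\ge x$. Finally, $y=F(y)$ on $R$ and $y=x\le F(x)\le F(y)$ elsewhere, so $y$ is safe.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
Let $x$ be safe and $E\ne\emptyset$. For every vertex $v$:\\
$(i)$ if the clock is slow, then $\lev_x(v)\le\core(v)$;\\
$(ii)$ for any clock, $x(v)\le\min\{T_{\deg(v)},\,T_{4\alpha}+\log_2n\}$.
\end{lemma}
\begin{IEEEproof}
Let $X_t=\{v:x(v)\ge t\}$. If $t\ge T_k$ and $v\in X_{t+1}$, then $T_{n_x(v,t)}>t\ge T_k$ by safety and \eqref{eq:F}. So for $t\ge T_k$, every vertex of $X_{t+1}$ has more than $k$ neighbors in $X_t$.

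It follows that $X_{T_k}\subseteq C_k$ implies $X_{T_k+i}\subseteq P_k^i$ for all $i$. For a slow clock this gives $X_{T_{k+1}}\subseteq C_{k+1}$. As $X_0=C_0$, part $(i)$ follows by induction on $k$.

For $(ii)$, we have $x(v)\le F(x)(v)\le T_{\deg(v)}$. For $t\ge T_{4\alpha}$, counting the edges inside $X_t$ gives $4\alpha|X_{t+1}|\le2\alpha|X_t|$. So $X_t$ is empty when $t>T_{4\alpha}+\log_2n$.
\end{IEEEproof}

\subsection{A Stopping Rule}
It remains to raise the labels until $\lev_x\ge\core$, and to recognize when this holds. For a nonempty core $C_k$, let
\[
\mu_k(x)=\min_{v\in C_k}x(v).
\]
Then $\lev_x\ge\core$ means that $\mu_k(x)\ge T_k$ for all such $k$.

\begin{lemma}\label{lem:front}
For every labeling $x$ and every $v\in C_k$,
\[
F(x)(v)\ge\min\{T_k,\ \mu_k(x)+1\}.
\]
\end{lemma}
\begin{IEEEproof}
If $t\le\mu_k(x)$, then $n_x(v,t)\ge k$. If also $t<T_k$, then $F(x)(v)>t$ by \eqref{eq:F}.
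\end{IEEEproof}

To detect labels that rise fast, we let a second value follow each label at a limited speed.

\begin{definition}[\textbf{$g$-Run}]\label{def:run}
Let $g\ge1$ be an integer. A $g$-run starts from a safe labeling $x$ and a \emph{shadow} $a=x$. Its iteration $j=1,2,\ldots$ has three steps:
\begin{enumerate}
\item repeat $x\gets F(x)$ exactly $g+1$ times;
\item set $a\gets\min\{x,a+g\}$ and $R_j=\{v:a(v)<x(v)\}$;
\item set $x\gets S_{R_j}(x)$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:safe}, throughout a run $x$ is safe, $a\le x$, and neither $a$ nor $x$ decreases.

\begin{lemma}\label{lem:stop}
Consider a $g$-run just after step 2 of iteration $j$.\\
$(i)$ Each label $x(v)$ has grown during the run by at least $g\cdot|\{i\le j:v\in R_i\}|$.\\
$(ii)$ If $|R_j|<j$, then $\lev_x\ge\core$.
\end{lemma}
\begin{IEEEproof}
If $v\in R_i$, then $a(v)$ grew by exactly $g$ in iteration $i$. Since $a$ starts at $x$ and stays below it, $(i)$ follows.

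For $(ii)$, suppose that $\mu_k(x)<T_k$ for some $k$ at the moment considered. Then this also held at all earlier moments. By Lemma~\ref{lem:front}, every application of $F$ so far has raised $\mu_k$ by at least one.

For $i\le j$, let $v_i$ be a vertex of $C_k$ with the smallest label at the start of iteration $i$, and let $t_i$ be that label. At that moment $a(v_i)\le t_i$. Hence for $i\le p\le j$, just after step 2 of iteration $p$,
\begin{align*}
a(v_i)&\le t_i+(p-i+1)g\\
&<t_i+(p-i+1)(g+1)\le\mu_k(x)\le x(v_i).
\end{align*}
So $v_1,\ldots,v_p\in R_p$ for every $p\le j$.

Now let $p<j$, and let $y$ be the labeling at the end of iteration $p$. By \eqref{eq:S}, Lemma~\ref{lem:front} and $\mu_k(y)<T_k$, every $v\in R_p\cap C_k$ satisfies $y(v)=F(y)(v)>\mu_k(y)$. But $y(v_{p+1})=\mu_k(y)$. So $v_{p+1}\notin R_p$, and in particular $v_{p+1}$ differs from $v_1,\ldots,v_p$.

Thus $v_1,\ldots,v_j$ are distinct members of $R_j$, and $|R_j|\ge j$.
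\end{IEEEproof}

The test in $(ii)$ covers all $k$ at once, so a batch need not be split. It may succeed while $x\ne F(x)$. The remaining label increases are then left to later batches.

\subsection{Lowering Upper Bounds}\label{sec:lower}
Let a batch $E'$ turn $G$ into $G'$, and let $c$ and $c'$ be the old and new core numbers. Let $\Delta_I$ and $\Delta_D$ be the largest numbers of inserted and deleted edges at a vertex, and $\Delta=\Delta_I+\Delta_D$. As in~\cite{Wang}, put $c(uv)=\min\{c(u),c(v)\}$. Let $J$ be the union of the intervals $[c(e),c(e)+\Delta_I-1]$ over the inserted edges $e$. Define
\begin{align*}
h_0(v)&=\begin{cases}c(v)+\Delta_I&\text{if }c(v)\in J,\\c(v)&\text{otherwise,}\end{cases}\\
A&=\{v:c(v)\in J\text{ or }c'(v)<c(v)\},\\
s&=\max_k|\{v\in A:c'(v)=k\}|.
\end{align*}
For a batch of deletions, $A$ is exactly the set of vertices whose core numbers change. We write $C'_k$ for the cores of $G'$.

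\begin{lemma}\label{lem:init}
We have $c'\le h_0\le c'+\Delta$, and $h_0=c'$ outside $A$.
\end{lemma}
\begin{IEEEproof}
In $G$, every vertex of $C'_k$ has at least $k-\Delta_I$ neighbors in $C'_k$. So $c'\le c+\Delta_I$, and symmetrically $c\le c'+\Delta_D$. All claims now follow once we show that $c'(v)>c(v)$ implies $c(v)\in J$.

Let $k=c(v)+1$. The set $C_k\cup C'_k$ is larger than $C_k$, so one of its vertices $u$ has fewer than $k$ neighbors in it in $G$. Then $u\in C'_k\setminus C_k$, and some inserted edge $e$ joins $u$ to $C'_k$. Hence $k-\Delta_I\le c(e)\le k-1$, which gives $k-1\in J$.
\end{IEEEproof}

For $h\ge c'$, write $U_k=\{v:h(v)\ge k\}$. In the rest of this subsection, neighbors and shell depths refer to $G'$.

\begin{definition}[\textbf{$\delta$-Phase}]
Let $\delta\ge1$ be an integer, and call its positive multiples \emph{thresholds}. In one \emph{step}, every vertex $v$ simultaneously finds the least threshold $k\le h(v)$ with $|N(v)\cap U_k|<k$, and sets $h(v)\gets k-1$ if there is one. A threshold $k$ is \emph{open} if $U_k$ has lost at least $\delta$ vertices in every step of the phase so far. The phase performs steps until no threshold is open.
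\end{definition}

\begin{lemma}\label{lem:phase}
Suppose that $c'\le h\le h_0$ and $h<c'+4\delta$. Then a $\delta$-phase ends with $c'\le h\le c'+2\delta-2$, after at most
\[
1+\min\{4s,\ 4\delta\lambda(G'),\ |A|/\delta\}
\]
steps. It lowers only vertices of $A$, each at most four times.
\end{lemma}
\begin{IEEEproof}
A vertex with fewer than $k$ neighbors in $U_k\supseteq C'_k$ is not in $C'_k$, so $h\ge c'$ is preserved. If $|N(v)\cap U_k|<k$ holds for one threshold, it holds for all larger ones. Hence, for every threshold $k$, a step removes from $U_k$ exactly the vertices with fewer than $k$ neighbors in $U_k$.

If fewer than $\delta$ vertices are removed, each survivor has at least $k-\delta+1$ surviving neighbors. So at the end of the phase $U_k\subseteq C'_{k-\delta+1}$ for every threshold $k$. Taking $k=\delta\lfloor h(v)/\delta\rfloor$ gives $c'(v)\ge h(v)-2\delta+2$. This also holds when $k=0$, as then $h(v)\le\delta-1$.

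A vertex $v$ that leaves $U_k$ satisfies $k-4\delta<c'(v)<k$, and it lies in $A$ by Lemma~\ref{lem:init}. So each vertex leaves $U_k$ for at most four thresholds $k$. Also, $U_k$ loses at most $\min\{4\delta s,|A|\}$ vertices, so $k$ stays open for at most $\min\{4s,|A|/\delta\}$ steps.

Finally, at the start $U_k\subseteq C'_i$ with $i=\max\{0,k-4\delta\}$. If $U_k\subseteq P_j^r$ with $j<k$, then $U_k\subseteq P_j^{r+1}$ one step later. After $\lambda_i+\cdots+\lambda_{k-1}\le4\delta\lambda(G')$ steps we therefore have $U_k=C'_k$, and $U_k$ loses nothing more.
\end{IEEEproof}

\section{Incremental Core Maintenance}\label{sec:in}
Algorithm~\ref{alg:insert} processes a batch of insertions. It keeps a safe labeling $x$ from one batch to the next. Its clock depends on two parameters, a bound $M$ on the number of edges and a guess $L$ for the shell depth:
\begin{equation}\label{eq:clock}
T_1=1,\qquad T_{k+1}=T_k+\min\{L,\lceil2M/k\rceil\}\quad(k\ge1).
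\end{equation}
A \emph{reset} computes $T_0,\ldots,T_n$ and sets $x(v)=T_{c(v)}$, where $c$ holds the stored core numbers, namely those from before the current batch. Initially $L=1$ and $M=0$, so the first batch causes a reset.

\begin{algorithm}[htb]
\caption{BatchInsert($E'$)}\label{alg:insert}
insert $E'$ into $G$\;
\If{$|E|>M$}{
  $M\gets$ the least power of two that is at least $|E|$\;
  reset\;
}
\While{true}{
  Lift()\;
  \If{every $v$ has at least $\lev_x(v)$ neighbors $u$ with $\lev_x(u)\ge\lev_x(v)$}{
    $c\gets\lev_x$; \Return\;
  }
  $L\gets2L$; reset\;
}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Lift()}\label{alg:lift}
\For{$g=1,2,4,\ldots$}{
  $a\gets x$; $\sigma\gets0$\;
  \For{$j=1,2,3,\ldots$}{
    repeat $x\gets F(x)$ exactly $g+1$ times\;
    $a\gets\min\{x,a+g\}$\;
    $R\gets\{v:a(v)<x(v)\}$\;
    \lIf{$|R|<j$}{\Return}
    $\sigma\gets\sigma+|R|$\;
    \lIf{$\sigma>g^2$}{go on to the next $g$}
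    $x\gets S_R(x)$\;
  }
}
\end{algorithm}

Algorithm~\ref{alg:lift} performs $g$-runs with doubling $g$. It abandons a run as soon as its restricted peelings would cost more than $g^2$ rounds, and it returns when the stopping rule applies. Algorithm~\ref{alg:insert} then checks that the levels are not too high, which can happen only if the guess $L$ is too small.

\textbf{Performance Analysis.}
We first bound the cost of one call of Lift by the progress it makes.

\begin{lemma}\label{lem:lift}
Started from a safe labeling, Lift terminates with a safe labeling such that $\lev_x\ge\core$. Suppose that it raises $x(v)$ by $r(v)$, and let $\Phi=\sum_vr(v)$. Then it takes $O(1+\Phi^{2/3})$ rounds and $\Ot(1+\sum_v\deg(v)r(v))$ work. These two bounds also hold for every initial part of a call, with the increases made up to that point.
\end{lemma}
\begin{IEEEproof}
We describe the three steps of an iteration and then add up their costs. Labels of isolated vertices stay at $0$, so every vertex charged below has positive degree.

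\emph{Applying $F$.} We store the counters $n_x(v,x(v))$ and the set of vertices with $T_{n_x(v,x(v))}>x(v)$. By \eqref{eq:F}, these are exactly the vertices that $F$ raises. Each of them finds its new label by sorting the labels of its neighbors and using binary search. Whenever the labels of a set $B$ change, we scan the edges at $B$, recount at $B$, and add up the changes to the other counters by sorting. This updates the counters and the stored set in $O(1)$ rounds and $\Ot(1+\vol(B))$ work. Edge insertions update them in the same way, with $\Ot(1)$ work per edge, and a reset rebuilds them.

\emph{Shadows.} We store $a(v)$ only while $a(v)<x(v)$. An entry is created by an increase of $x(v)$, and its value grows each time step 2 visits it. So the shadows cost $\Ot(\Phi)$ work, apart from $\Ot(1)$ per round.

\emph{Restricted peeling.} Each $v\in R$ sorts the labels of its neighbors outside $R$ and keeps the number $p(v)$ of its present neighbors inside $R$. Its key, found by binary search, is the least $t$ with
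\[
T_{p(v)+|\{u\in N(v)\setminus R\,:\,x(u)\ge t\}|}\le t.
\]
Let $t_0$ be the last time simulated, initially $-1$. The next time at which a vertex of $R$ is removed is the larger of $t_0+1$ and the least key of a present vertex of $R$. The vertices of $R$ removed then are those whose keys are at most this time. We extract them from a search tree and update $p$ and the keys at their neighbors, in $O(1)$ rounds. There are at most $|R|$ such events. So $S_R(x)$ costs $O(|R|)$ rounds and $\Ot(\vol(R))$ work.

\emph{Rounds.} If a $g$-run completes iteration $j$, then $|R_i|\ge i$ for all $i\le j$, so $j(j+1)/2\le\sigma\le g^2$. The run therefore starts at most $2g$ iterations and applies $F$ at most $2g(g+1)$ times. The sets on which it performs restricted peeling have total size at most $g^2$. So a $g$-run takes $O(g^2)$ rounds.

If the run is abandoned, then by Lemma~\ref{lem:stop}$(i)$ it has raised the sum of the labels by at least $g\sigma>g^3$. Safe labels are bounded by Lemma~\ref{lem:upper}$(ii)$, so Lift terminates, and Lemma~\ref{lem:stop}$(ii)$ gives $\lev_x\ge\core$. If the latest run has parameter $g>1$, the preceding one shows that $\Phi>(g/2)^3$. All runs so far take $O(g^2)=O(1+\Phi^{2/3})$ rounds together.

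\emph{Work.} The label of $v$ changes at most $r(v)$ times. By Lemma~\ref{lem:stop}$(i)$, $v$ takes part in at most $r(v)$ restricted peelings. Each such event costs $\Ot(\deg(v))$. The remaining work is $\Ot(1)$ per round, which is $\Ot(1+\Phi)$ in total.
\end{IEEEproof}

\begin{theorem}\label{thm:in}
Let $q$ batches of edge insertions be applied to a graph with known core numbers. Let the final graph have $m$ edges and degeneracy $\alpha$, and let $\lambda\le n$ be the largest shell depth after any batch. Without knowing these parameters, Algorithm~\ref{alg:insert} maintains all core numbers exactly, using in total
\[
O\big(q^{1/3}(m\lambda)^{2/3}\big)\ \text{rounds}
\]
and $\Ot(n+m\cdot\min\{m,\alpha\lambda\})$ work.

In particular, if the initial graph has no edges and $b=m/q$, the amortized number of rounds is $O((b\lambda)^{2/3})$ per batch and $O(\lambda^{2/3})\le O(n^{2/3})$ per edge.
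\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:safe}, $x$ is safe at the start of every call of Lift. So $\lev_x\ge\core$ after the call. If the check passes, every vertex of $\{v:\lev_x(v)\ge k\}$ has at least $k$ neighbors in this set, for every $k$. Then $\lev_x\le\core$, and the output is correct.

We have $M\ge|E|$ during every call. If also $L\ge\lambda$, the clock is slow by \eqref{eq:lam} and \eqref{eq:clock}. Then $\lev_x=\core$ by Lemma~\ref{lem:upper}$(i)$, and the check passes. Hence every batch is completed, and always $L\le2\lambda$ and $M\le2m$.

Call the period from one reset to the next an \emph{epoch}. The product $ML$ at least doubles from epoch to epoch, so there are $O(\log n)$ epochs. Within an epoch the labels do not decrease, and $x(v)\le T_{\deg(v)}\le L\deg(v)$. So the values $\Phi$ of the calls in one epoch add up to at most $2ML$. Over all epochs they add up to at most $16m\lambda$.

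Exactly $q$ calls are followed by a passed check. By Lemma~\ref{lem:lift} and H\"older's inequality, they take
\[
O\Big(q+\sum_{i=1}^q\Phi_i^{2/3}\Big)=O\big(q+q^{1/3}(16m\lambda)^{2/3}\big)
\]
rounds. Every other call is the last of its epoch and takes $O((ML)^{2/3})$ rounds. These terms grow geometrically and add up to $O((m\lambda)^{2/3})$. Insertions, checks and resets add $O(1)$ rounds per call. Since $q\le m$, the bound on the rounds follows.

For the work, \eqref{eq:clock} and $\deg(v)\le M$ give $T_{\deg(v)}=O(M\log n)$, and $T_{4\alpha}\le4\alpha L$. By Lemma~\ref{lem:upper}$(ii)$, all labels are therefore $\Ot(\min\{m,\alpha\lambda\})$. By Lemma~\ref{lem:lift}, the calls in one epoch cost $\Ot(m\min\{m,\alpha\lambda\})$ work. At the start of a call $\lev_x=c$, and a vertex whose level still equals $c(v)$ afterwards passes the check through its old neighbors. So the check and the update of $c$ need to visit only vertices whose labels changed, which the same bound covers. Each reset costs $\Ot(n+m)$, and all insertions cost $\Ot(m)$. Summing over the epochs completes the proof.
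\end{IEEEproof}

\section{Decremental Core Maintenance}\label{sec:de}
A deletion can destroy the safety of a labeling, so here we approach the new core numbers from above. Algorithm~\ref{alg:scale} starts from the upper bound $h_0$ of Section~\ref{sec:lower}, which for deletions is just the old core numbers. Each phase halves the bound on the error. The method applies equally to batches that contain insertions, and we state it in that generality.

\begin{algorithm}[htb]
\caption{BatchScale($E'$)}\label{alg:scale}
apply $E'$ to $G$ and set $h\gets h_0$\;
$D\gets$ the largest power of two that is at most $\Delta$\;
\For{$\delta=D,D/2,\ldots,1$}{
  perform a $\delta$-phase\;
}
$c\gets h$\;
\end{algorithm}

Between batches we keep the vertices in a search tree ordered by core number. We also keep the superior degree of~\cite{Wang}, that is, the number of neighbors $u$ of $v$ with $c(u)\ge c(v)$. Both are built at the start in $O(1)$ rounds and $\Ot(n+|E|)$ work.

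\textbf{Performance Analysis.}
Recall $\Delta$, $A$ and $s$ from Section~\ref{sec:lower}. The algorithm needs to know neither $A$ nor $s$. The following theorem is proved in the Appendix.

\begin{theorem}\label{thm:de}
For any batch $E'$ of deletions and insertions that produces a graph $G'$, Algorithm~\ref{alg:scale} computes the new core numbers with $\Ot(|E'|+\vol(A))$ work in
\[
O\Big(\log2\Delta+\min\big\{s\log2\Delta,\ \Delta\lambda(G'),\ \sqrt{|A|\lambda(G')}\big\}\Big)
\]
rounds, where the volume is taken in $G'$.
\end{theorem}

For insertions $s\le n_{E'}$, so the depth is $\Ot(n_{E'})$ in the notation of \eqref{eq:old}. For deletions, $s$ counts only the changed vertices that end in one shell. The amortized and the worst-case bounds can be had together.

\begin{corollary}\label{cor:both}
In the insertion-only setting of Theorem~\ref{thm:in}, one algorithm with total work $\Ot(m(n+m))$ meets both the total round bound of Theorem~\ref{thm:in} and, on every batch, the round bound of Theorem~\ref{thm:de}.
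\end{corollary}
\begin{IEEEproof}
Run the two algorithms on separate copies, one round of each in turn, and stop when either has the new core numbers. In Algorithm~\ref{alg:insert}, treat as indivisible the lines before the loop, each application of $F$, and each check with the ensuing reset. Store the new core numbers in both copies. If Algorithm~\ref{alg:insert} was interrupted, discard any unfinished restricted peeling and keep the current labeling, which is safe. Rebuild all counters and trees, and from now on let the check visit all vertices. Together with Algorithm~\ref{alg:scale}, this adds $\Ot(n+m)$ work per batch, and the rebuilding takes $O(1)$ rounds.

Lemma~\ref{lem:lift} covers interrupted calls, and each batch has at most one call that is not followed by a failed check. So the accounting in the proof of Theorem~\ref{thm:in} is unchanged.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
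We have shown that the exact core numbers of a graph built by edge insertions can be maintained in $\Ot(n^{2/3})$ amortized depth and near-linear amortized work per edge. We have also shown that any single batch can be processed in depth near-linear in the size of the largest new shell.

We do not know whether the exponent $2/3$ is optimal. Our amortized bound does not cover sequences that interleave insertions with deletions. It would also be interesting to apply the stopping rule to other peeling processes, such as truss decomposition.

\appendix
\textbf{Proof of Theorem~\ref{thm:de}.}

By Lemma~\ref{lem:init} and $\Delta<2D$, the hypothesis of Lemma~\ref{lem:phase} holds for $\delta=D$. Its conclusion for $\delta$ gives its hypothesis for $\delta/2$, and its conclusion for $\delta=1$ is $h=c'$. This proves correctness.

There are $O(\log2\Delta)$ phases. Write $\lambda=\lambda(G')$. Over all phases, the terms $4s$ in Lemma~\ref{lem:phase} add up to $O(s\log2\Delta)$, and the terms $4\delta\lambda$ add up to $O(\Delta\lambda)$. Using $4\delta\lambda$ for $\delta\le\sqrt{|A|/\lambda}$ and $|A|/\delta$ otherwise gives two geometric series with sum $O(\sqrt{|A|\lambda})$. It remains to perform each step in $O(1)$ rounds within the claimed work.

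We update $h$ in place in the array of core numbers, and maintain $SD(v)=|\{u\in N(v):h(u)\ge h(v)\}|$. Before the batch this is the stored superior degree, so $SD(v)\ge h(v)$. We merge the intervals of $J$ by sorting and list the vertices with $c(v)\in J$ from the search tree. Applying $E'$, setting $h=h_0$ and correcting $SD$ then take $O(1)$ rounds and $\Ot(|E'|+\vol(A))$ work.

From this point on, we \emph{mark} a vertex as soon as $SD(v)<h(v)$. This needs testing only where $SD$ or $h$ has changed. If $h(v)=c'(v)$, then $h\ge c'$ implies $SD(v)\ge h(v)$. So all marked vertices lie in $A$.

In a $\delta$-phase let $k(v)=\delta\lfloor h(v)/\delta\rfloor$. As noted in the proof of Lemma~\ref{lem:phase}, a violation at one threshold persists at larger ones. So a step lowers $v$ exactly when $|N(v)\cap U_{k(v)}|<k(v)$. This cannot happen to an unmarked vertex, since the left side is at least $SD(v)\ge h(v)\ge k(v)$. For each marked vertex we store the left side as a second counter. We compute it by a scan when $v$ is marked, when a phase starts, and when $h(v)$ changes. We also store the set of vertices whose second counter is below $k(v)$.

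In a step, each vertex of this set finds its new value by sorting the values of its neighbors. Both counters at its neighbors are then corrected by sorting the changes. Each lowered vertex leaves $U_k$ for at most four thresholds $k$. Sorting these losses gives the thresholds that lost at least $\delta$ vertices, and hence the open ones. All this takes $O(1)$ rounds.

By Lemma~\ref{lem:phase}, a phase scans only vertices of $A$, each $O(1)$ times, and has at most $1+|A|$ steps. Its work is therefore $\Ot(1+\vol(A))$. At the end $SD$ is the new superior degree. Clearing the marks and updating the search tree cost $\Ot(1+|A|)$ work. \hfill$\blacksquare$

\end{document}
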